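\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\Pb{\mathbf{P}}
\def\Ex{\mathbf{E}}
\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\BB{\mathbb{B}}
\def\TT{\mathbb{T}}
\def\dd{{\rm d}}
\def\II{{\rm I}}
\def\Id{{\rm Id}}
\def\vt{\vartheta}
\def\ve{\varepsilon}

\begin{document}

\title{On Efficient Approximation of the Backward Stochastic Differential
Equation without Smoothness and without a Learning Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The solution of a Markovian backward stochastic differential equation has to be
estimated from observations of the forward diffusion, which has small noise and
an unknown vector parameter in the drift. We average the solution over a
Gaussian law centered at a one-step MLE. The locally averaged risk of this
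approximation is asymptotically minimal for every Borel terminal function of
polynomial growth and every Lipschitz generator. The usual substitution of the
MLE fails to be efficient already for the call option. For smooth data we obtain
an expansion with an explicit remainder and efficiency for general loss
functions, starting from the earliest time at which consistent approximation is
possible. No condition is imposed on the solution of the associated PDE.
\end{abstract}

\section{Introduction}

Let the process $X$ solve the {\it forward} equation
\begin{equation}
\label{fw}
\dd X_t=S(\vt,t,X_t)\,\dd t+\ve\sigma(t,X_t)\,\dd W_t,\qquad X_0=x_0,\quad 0\le t\le T.
\end{equation}
For given functions $f$ and $\Phi$, the {\it backward} equation (BSDE) asks for
adapted processes $(Y,Z)$ with
\begin{equation}
\label{bw}
\dd Y_t=-f(t,X_t,Y_t,Z_t)\,\dd t+Z_t^\top\dd W_t,\qquad Y_T=\Phi(X_T).
\end{equation}
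By Pardoux and Peng \cite{PP90}, a unique solution exists when $f$ is Lipschitz
in $(y,z)$ and the data are square integrable. It has the form
$Y_t=u(t,X_t,\vt)$. In the smooth case $u$ solves a semilinear parabolic PDE and
$Z_t=\ve\sigma^\top u'_x(t,X_t,\vt)$; see \cite{PP92} and El Karoui, Peng and
Quenez \cite{EPQ}.

If $\vt$ is unknown, then $(Y_t,Z_t)$ must be estimated from
$X^t=(X_s,\,s\le t)$. Kutoyants and Zhou \cite{KZ} posed this problem for scalar
$X$ and $\vt$, with $\ve\to0$. They compute a preliminary estimator on a fixed
learning interval $[0,\delta]$, improve it by Le Cam's one-step device, and
substitute the result in $u$. Their main theorem states that for $t\ge\delta$
the error in $Y_t$ equals $\ve\dot u\,\xi_t+o(\ve)$ with a Gaussian $\xi_t$,
and similarly for $Z_t$. From this they deduce efficiency for the quadratic
loss. Kutoyants \cite{K14,K16} developed the method for finite-dimensional
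parameters, slowly shrinking learning intervals, multi-step estimators and other
observation schemes. Chernoyarov and Kutoyants \cite{CK} treated a hidden
forward equation. These works rely on substitution and on smoothness of $u$ in
$\vt$. In \cite{KZ} the derivatives of $u$ are assumed to have majorants that do
not depend on $\ve$, which excludes, for example, $\Phi(x)=(x-K)^+$.

In this work we replace substitution by averaging over a Gaussian law, and we
renew the preliminary estimator at dyadic times. Let $\lambda_t$ be the smallest
eigenvalue of the Fisher information on $[0,t]$ and let
$r_t=\ve\lambda_t^{-1/2}$. In arbitrary dimensions we prove the following.

\begin{enumerate}
\item For smooth coefficients the expansion of \cite{KZ} holds on the whole of
$(0,T]$, with a remainder of order $r_t^2$ in all moments (Theorem \ref{T1}).
On $[\delta,T]$ this is $O(\ve^2)$, uniformly in time. The eigenvalues of the
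information matrix may vanish at different rates as $t\to0$.

\item Efficiency requires no smoothness of $\Phi$, $f$ or $u$. For Borel data of
polynomial growth with $f$ Lipschitz in $(y,z)$, the locally averaged risk of our
approximation is at most $1+O(r_t^{2-\kappa})$ times the smallest possible one,
plus a term smaller than every power of $r_t$ (Theorem \ref{T2}). Here
$\kappa>0$ is arbitrary. Substitution does not have this property: for
$\Phi(x)=(x-K)^+$ it loses an explicit constant factor in the estimation of $Z_t$.

\item For smooth coefficients the approximation is locally asymptotically
minimax for general loss functions, uniformly over the times with $r_t\to0$
(Theorem \ref{T3}). The attainment of such a bound is raised as a question at
the end of \cite{KZ}. For two general classes of models we show in Section 3
that this range of times cannot be enlarged, and we find the minimax risk
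integrated over $[0,T]$.
\end{enumerate}

Averaging a plug-in rule is an old idea in prediction (Aitchison \cite{Ai},
Harris \cite{Ha}), and its benefit for indicator functions is known from bagging
(B\"uhlmann and Yu \cite{BY}). We study the likelihood ratio as a random field,
following Ibragimov and Has'minskii \cite{IH}. Theorem \ref{T2} rests on a
Bernstein--von Mises approximation with relative error; see Spokoiny and Panov
\cite{SP} for nonasymptotic results of this type.

\section{Main result}

In \eqref{fw} the processes $X$ and $W$ are $k$-dimensional, $\ve\in(0,1]$, and
$\vt$ belongs to a compact convex set $\Theta\subset\RR^d$ with nonempty
interior. We write $\Pi$ for the Euclidean projection on $\Theta$, $\vt_0$ for
the true value, and $x_t(\vt)$ for the solution of \eqref{fw} with $\ve=0$. A dot
denotes differentiation in $\vt$.

A function belongs to ${\cal P}$ if it is bounded by $C(1+|x|^m)$ for some $C,m$,
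uniformly in all its other arguments, including $\ve$. It is
${\cal P}$-{\it Lipschitz} in a group of variables if it is Lipschitz in them on
$\{|x|\le R\}$ with constant $C(1+R^m)$, with the same uniformity. The conditions
on the two equations are the following.

\medskip
\noindent${\cal A}$. {\it The functions $S,\sigma$ are continuous, and they are
Lipschitz and of linear growth in $x$, uniformly in $(\vt,t)$. The matrix
$\sigma$ has a bounded inverse. The function $h=\sigma^{-1}S$ has continuous
derivatives $\dot h,\ddot h\in{\cal P}$, which are ${\cal P}$-Lipschitz in $x$.}

\medskip
\noindent${\cal B}$. {\it The functions $\Phi$ and $f$ are Borel, $f$ is
uniformly Lipschitz in $(y,z)$, and $\Phi(x),\,f(t,x,0,0)\in{\cal P}$.}
\medskip

We recall three facts. First, the solution of a BSDE with terminal value $\chi$
and a possibly random generator $F$, Lipschitz in $(y,z)$, satisfies for $n\ge2$
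\begin{equation}
\label{apriori}
\Ex\Big[\sup_t|Y_t|^n+\Big(\int_0^T|Z_t|^2\dd t\Big)^{n/2}\Big]
\le C\,\Ex\Big[|\chi|^n+\Big(\int_0^T|F(t,0,0)|\,\dd t\Big)^n\Big],
\end{equation}
where $C$ depends only on $n$, $T$ and the Lipschitz constant \cite{BDHPS}.

Second, under ${\cal A}$ and ${\cal B}$ there are Borel functions $u,w$ such that
\begin{equation}
\label{markov}
Y_t=u(t,X_t,\vt),\qquad Z_t=w(t,X_t,\vt)
\end{equation}
(\cite{EPQ}, Theorem 4.1). Here $u(t,x,\vt)$ is the initial value of the
backward process when $X$ starts from $x$ at time $t$, so $u\in{\cal P}$ by
\eqref{apriori}. These functions are constructed by Picard iteration. They can be
taken jointly measurable in $(t,x,\vt)$, because limits in probability have
versions measurable in a parameter \cite{SY}. We use \eqref{markov} to fix the
version of $Z$, and we omit $\ve$ from the notation.

Third, by It\^o's isometry and Lebesgue's differentiation theorem, for almost
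all $t$
\begin{equation}
\label{ident}
Z_t=\lim_{\gamma\downarrow0}\gamma^{-1}
\Ex\big[Y_{t+\gamma}(W_{t+\gamma}-W_t)\,\big|\,{\cal F}_t\big]\quad\mbox{in }L^2 .
\end{equation}

The set of times $\TT$ is either $[\delta,T]$ with $\delta>0$, or $(0,T]$. In the
first case put $\tau(t)=\delta$. In the second put $\tau(t)=2^{-j}T$ for
$2^{-j}T<t\le2^{1-j}T$. Introduce the Fisher information and the rate
$$
\II_t(\vt)=\int_0^t(\dot h^\top\dot h)(\vt,s,x_s(\vt))\,\dd s,\qquad
\lambda_t=\min_{\vt\in\Theta}\lambda_{\min}(\II_t(\vt)),\qquad
r_t=\frac{\ve}{\sqrt{\lambda_t}} .
$$
Since $\lambda_t\le Ct$, we have $\ve\le Cr_t$. Let $\|\cdot\|_t$ be the norm of
$L^2[0,t]$ and let $|v|_t^2=v^\top\II_t(\vt_0)v$. In the next condition $h$ and
$\ddot h$ are evaluated along $(s,x_s(\vt_0))$.

\medskip
\noindent${\cal C}$. {\it There are $c,C>0$ such that for all $t\in\TT$,
$\vt,\vt_0\in\Theta$ and $v,v'\in\RR^d$ we have $\lambda_t>0$ and}
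\begin{align}
\|h(\vt)-h(\vt_0)\|_t&\ge c\,|\vt-\vt_0|_t,\label{C1}\\
\|\ddot h(\vt)[v,v']\|_t&\le C\,|v|_t\,|v'|,\label{C2}\\
|v|_t&\le C\,|v|_{\tau(t)}.\label{C3}
\end{align}
Inequality \eqref{C2} is related to the tangential cone condition of nonlinear
inverse problems \cite{HNS}. For $\TT=[\delta,T]$ condition ${\cal C}$ follows
from the usual identifiability and positivity of the information. We check this
in Section 3, together with two classes of models for which it holds on $(0,T]$.

Let us construct the approximation. The measures $\Pb_\vt$ of the observations
are equivalent. The likelihood and the normalized score are
\begin{align*}
L(\vt,X^t)&=\exp\Big\{\frac1{\ve^2}\int_0^th^\top\sigma^{-1}\dd X_s
-\frac1{2\ve^2}\int_0^t|h|^2\dd s\Big\},\\
\Delta_t(\vt)&=\int_0^t\dot h^\top\big[\sigma^{-1}\dd X_s-h\,\dd s\big],
\end{align*}
with the integrands taken at $(\vt,s,X_s)$. We use versions continuous in
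$(t,\vt)$, which exist by Kolmogorov's criterion. Thus a random value of $\vt$
may be substituted in them.

For each value $\tau\ge\ve^2$ of $\tau(\cdot)$, let $\vt^*_\tau$ be a measurable
maximizer of $L(\cdot,X^\tau)$ on $\Theta$. For $\tau<\ve^2$ let $\vt^*_\tau$ be
a fixed point of $\Theta$. Only $O(\ln(1/\ve))$ maximizations are therefore
needed. With $\tau=\tau(t)$ define
$$
\hat\II_t=\int_0^t(\dot h^\top\dot h)(\vt^*_\tau,s,X_s)\,\dd s,\qquad
\tilde\vt_t=\vt^*_\tau+\hat\II_t^{-1}\Delta_t(\vt^*_\tau),\qquad
Q_t={\cal N}\big(\tilde\vt_t,\ve^2\hat\II_t^{-1}\big),
$$
using the pseudo-inverse if $\hat\II_t$ is singular. The proposed approximation is
\begin{equation}
\label{est}
\hat Y_t=\int u(t,X_t,\Pi\vt)\,Q_t(\dd\vt),\qquad
\hat Z_t=\int w(t,X_t,\Pi\vt)\,Q_t(\dd\vt).
\end{equation}
It is adapted, and $\hat Y_T=\Phi(X_T)$. The second integral is well defined in
all cases where we use it, by Lemmas \ref{L2} and \ref{L3} below. The
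{\it plug-in} approximation is $\tilde Y_t=u(t,X_t,\Pi\tilde\vt_t)$,
$\tilde Z_t=w(t,X_t,\Pi\tilde\vt_t)$.

We begin with smooth data.

\medskip
\noindent${\cal D}$. {\it The derivatives of $S,\sigma,\Phi,f$ in $(\vt,x,y,z)$
of orders one to three are continuous and belong to ${\cal P}$.}
\medskip

Let $u^0$ be the function $u$ for $\ve=0$. Define the $1\times d$ and
$k\times d$ matrices
$$
A_t(\vt)=\dot u^0(t,x_t(\vt),\vt),\qquad
B_t(\vt)=\sigma(t,x_t(\vt))^\top(\dot u^0)'_x(t,x_t(\vt),\vt),
$$
and the Gaussian process
$$
\xi_t(\vt)=\II_t(\vt)^{-1}\int_0^t\dot h(\vt,s,x_s(\vt))^\top\dd W_s
\;\sim\;{\cal N}\big(0,\II_t(\vt)^{-1}\big).
$$
Below, $\KK$ is any compact subset of the interior of $\Theta$.

\begin{theorem}
\label{T1}
Let ${\cal A}$--${\cal D}$ hold. Then for $t\in\TT$
\begin{align}
\hat Y_t&=Y_t+\ve A_t(\vt_0)\,\xi_t(\vt_0)+R_t,\label{repY}\\
\hat Z_t&=Z_t+\ve^2B_t(\vt_0)\,\xi_t(\vt_0)+\ve R'_t,\label{repZ}
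\end{align}
where for every $n\ge1$ there is a constant $C$, independent of $t$ and $\ve$,
such that
$$
\sup_{\vt_0\in\KK}\Ex_{\vt_0}\sup_{s:\,\tau(s)=\tau(t)}
\big(|R_s|+|R'_s|\big)^n\le C\,r_t^{2n}.
$$
The same is true for $(\tilde Y_t,\tilde Z_t)$.
\end{theorem}
{\bf Proof.} We first study the likelihood, using only ${\cal A}$ and ${\cal C}$,
and then the function $u$.

Fix $\vt_0\in\Theta$ and a value $\tau$ of $\tau(\cdot)$. Let $\tau'$ be the
largest $t$ with $\tau(t)=\tau$, and put $r=r_\tau$. By \eqref{C3},
$r_t\le r\le Cr_t$ on $[\tau,\tau']$. The letter $\zeta$ denotes a random
variable $\zeta\ge1$, each moment of which is bounded uniformly in
$(\vt_0,\tau,\ve)$. It does not depend on $t\in[\tau,\tau']$ or on the variable
$v$ below, and it may be enlarged from line to line.

Write $x_s=x_s(\vt_0)$ and put
\begin{gather*}
\varphi=\ve\,\II_\tau(\vt_0)^{-1/2},\qquad U=\{v:\vt_0+\varphi v\in\Theta\},\qquad
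H^0_s=\ve^{-1}\dot h(\vt_0,s,x_s)\varphi,\\
\eta_t=\int_0^t(H_s^0)^\top\dd W_s,\qquad
\Sigma_t=\int_0^t(H^0_s)^\top H^0_s\,\dd s .
\end{gather*}
The operator norm of $\varphi$ is at most $r$. For $t\in[\tau,\tau']$ we have
$\Id\le\Sigma_t\le C\,\Id$, $|\eta_t|\le\zeta$ and
$\varphi\Sigma_t^{-1}\eta_t=\ve\xi_t(\vt_0)$. In the variable $v$ the law $Q_t$
becomes ${\cal N}(\tilde v_t,J_t^{-1})$, provided $\hat\II_t$ is invertible, where
$$
\tilde v_t=\varphi^{-1}(\tilde\vt_t-\vt_0),\qquad J_t=\ve^{-2}\varphi\hat\II_t\varphi .
$$
We compare the two functions
$$
\Lambda_t(v)=\ln\frac{L(\vt_0+\varphi v,X^t)}{L(\vt_0,X^t)},\qquad
\tilde\Lambda_t(v)=v^\top J_t\tilde v_t-\frac12v^\top J_tv .
$$

\begin{lemma}
\label{L1}
Under ${\cal A}$ and ${\cal C}$ there are $c>0$ and $\zeta$ such that on the event
$\{r\zeta\le1\}$, for all $t$ with $\tau(t)=\tau$,
\begin{gather}
|J_t-\Sigma_t|+|\tilde v_t-\Sigma_t^{-1}\eta_t|\le r\zeta/2,\label{La}\\
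|\Lambda_t(v)-\tilde\Lambda_t(v)|\le r\zeta(1+|v|)^3,\qquad v\in U,\label{Lb}\\
\Lambda_t(v)\le\zeta-c|v|^2\quad(v\in U),\qquad
\tilde\Lambda_t(v)\le\zeta-c|v|^2\quad(v\in\RR^d).\label{Lc}
\end{gather}
\end{lemma}
{\bf Proof of Lemma \ref{L1}.} Multiplying $\zeta$ by a constant makes the event
empty unless $r$ is small. So we may assume $r\le1$ and $\tau\ge\ve^2$. Put
$$
F_s(v)=\frac{h(\vt_0+\varphi v,s,X_s)-h(\vt_0,s,X_s)}{\ve},\qquad
H_s(v)=\frac{\dot h(\vt_0+\varphi v,s,X_s)\varphi}{\ve},
$$
so that $H=\partial F/\partial v$. The inequalities of Gronwall and
Burkholder--Davis--Gundy (BDG) give $\sup_s|X_s-x_s|\le\ve\zeta$. Hence replacing
$X_s$ by $x_s$ changes $\dot h$ and $\ddot h$ by at most $\ve\zeta$, uniformly in
$(\vt,s)$. Since $|\varphi v|_\tau=\ve|v|$, conditions \eqref{C1}--\eqref{C3} yield
\begin{equation}
\label{basic}
\begin{gathered}
\|H(0)-H^0\|_{\tau'}\le r\zeta,\qquad
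\|H(v)-H(v')\|_{\tau'}\le\zeta\,|\varphi(v-v')|,\\
\|F(v)\|_\tau\ge(c-r\zeta)|v| .
\end{gathered}
\end{equation}
On $U$ we have $|\varphi v|\le\min(r|v|,{\rm diam}\,\Theta)$. Therefore
\begin{equation}
\label{basic2}
\begin{gathered}
\|H(v)\|_{\tau'}\le\zeta,\qquad \|H(v)-H^0\|_{\tau'}\le r\zeta(1+|v|),\\
\|F(v)-H^0v\|_{\tau'}\le r\zeta(1+|v|)^2 .
\end{gathered}
\end{equation}

We use Kolmogorov's criterion in the following form. Let $G$ be a continuous
random field on $U$ with values in $C[0,\tau']$, and let $n>d$, $j\ge0$. Suppose
that the $L^n$-norms of $G(0)$ and $G(v)-G(v')$ are at most $b$ and
$b(1+|v|+|v'|)^j|v-v'|$ respectively. Then the $L^n$-norm of
$\sup_{t,v}|G_t(v)|(1+|v|)^{-j-3/2}$ is at most $Cb$. To see this, extend $G$ to
$\RR^d$ by projecting on the convex set $U\ni0$. The usual criterion, rescaled to
the ball of radius $2^i$, bounds the $L^n$-norm of the supremum over this ball by
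$Cb\,2^{i(j+1)}$. Multiply by $2^{-i(j+3/2)}$ and sum over $i\ge0$.

Let $M_t(v)=\int_0^tF_s(v)^\top\dd W_s$ and
$\dot M_t(v)=\int_0^tH_s(v)^\top\dd W_s$. By BDG, \eqref{basic} and
\eqref{basic2}, the criterion applies to $M(v)$, $\dot M(v)-\eta$ and
$M(v)-v^\top\eta$, with $(b,j)$ equal to $(C,0)$, $(Cr,0)$ and $(Cr,1)$. Thus for
$t\le\tau'$ and $v\in U$
\begin{equation}
\label{fields}
\begin{gathered}
|M_t(v)|\le\zeta(1+|v|)^{3/2},\qquad
|\dot M_t(v)-\eta_t|\le r\zeta(1+|v|)^{3/2},\\
|M_t(v)-v^\top\eta_t|\le r\zeta(1+|v|)^{5/2}.
\end{gathered}
\end{equation}

We have $\Lambda_t(v)=M_t(v)-\frac12\|F(v)\|_t^2$. After enlarging the variable
$\zeta$ that defines the event, \eqref{basic} gives $\|F(v)\|_t\ge c|v|/2$ on it
for $t\ge\tau$. With \eqref{fields} and Young's inequality this proves the first
bound in \eqref{Lc}, also for $t=\tau$. Moreover, by \eqref{basic2} and
\eqref{fields},
\begin{equation}
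\label{lan}
\Big|\Lambda_t(v)-v^\top\eta_t+\frac12v^\top\Sigma_tv\Big|\le r\zeta(1+|v|)^3 .
\end{equation}

The point $v^*=\varphi^{-1}(\vt_\tau^*-\vt_0)$ satisfies $\Lambda_\tau(v^*)\ge0$,
so $|v^*|\le\zeta$. Since $J_t=\int_0^tH_s(v^*)^\top H_s(v^*)\dd s$, the bounds
\eqref{basic2} give $|J_t-\Sigma_t|\le r\zeta$. After one more enlargement,
$J_t\ge\frac12\Id$ on the event. The definition of $\tilde\vt_t$ now reads
$$
J_t\tilde v_t=J_tv^*+\dot M_t(v^*)-\int_0^tH_s(v^*)^\top F_s(v^*)\,\dd s .
$$
Both $J_tv^*$ and the last integral are within $r\zeta$ of $\Sigma_tv^*$. Hence
$|J_t\tilde v_t-\eta_t|\le r\zeta$. This implies \eqref{La} and the second bound
in \eqref{Lc}, and together with \eqref{lan} it gives \eqref{Lb}. \hfill$\square$

\medskip
The next lemma is a differentiability result of the kind proved in \cite{PP92}.
We include a proof because we need third derivatives and uniformity in $\ve$.

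\begin{lemma}
\label{L2}
Under ${\cal A}$, ${\cal B}$, ${\cal D}$ the function $u$ is twice differentiable
in $\alpha=(x,\vt,\ve)\in\RR^k\times\Theta\times[0,1]$. Its derivatives of order
at most two belong to ${\cal P}$, are ${\cal P}$-Lipschitz in $\alpha$, and are
continuous in $t$. One can take $w=\ve\sigma^\top u'_x$.
\end{lemma}
{\bf Proof of Lemma \ref{L2}.} Start \eqref{fw}--\eqref{bw} from $x$ at time $t$,
with the same $W$ for all $\alpha$, and put $\Xi_s=(\vt,\ve,X_s,Y_s,Z_s)$. Consider
a parallelepiped in the domain of $\alpha$ with edges $e_1,\dots,e_l$, where
$l\le3$ and $|e_i|\le1$. Let $D_i$ be the difference operator along $e_i$ and let
$D=D_1\cdots D_l$. We show by induction on $l$ that each $L^n$-norm of
\begin{equation}
\label{diff}
\sup_s|DX_s|+\sup_s|DY_s|+\Big(\int_t^T|DZ_s|^2\dd s\Big)^{1/2}
\end{equation}
is at most $C(1+|x|^m)|e_1|\cdots|e_l|$. For $l=0$ this is the moment bound for
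$X$ together with \eqref{apriori}.

Let $\Xi(a)$, $a\in[0,1]^l$, interpolate multilinearly the values of $\Xi$ at the
vertices. For $\psi$ equal to $S$, $\ve\sigma$, $\Phi$ or $f$, the chain rule gives
$$
D\psi(\Xi)=\int_{[0,1]^l}\partial_{a_1}\cdots\partial_{a_l}\psi(\Xi(a))\,\dd a
=\Big(\int_{[0,1]^l}\psi'(\Xi(a))\,\dd a\Big)D\Xi+\rho .
$$
Here $|\rho|$ is bounded by a polynomial in the values of $|X|$ at the vertices,
times a sum of products of at least two differences of $\Xi$. Each $D_i$ occurs
exactly once in each product. The derivatives $S'_x,\sigma'_x,f'_y,f'_z$ are
bounded. So $DX$ solves a linear SDE, and $(DY,DZ)$ a linear BSDE, with bounded
coefficients. All other terms are treated as free terms. We estimate $DX$ first,
by Gronwall and BDG, and then $(DY,DZ)$ by \eqref{apriori}.

By H\"older's inequality and the induction hypothesis, every free term containing
at most two differences of $Z$ has the required bound. This settles $l=1,2$. For
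$l=3$ only the term containing $|D_1Z||D_2Z||D_3Z|$ remains.

Mollification shows that a continuous function whose differences of orders
$1,\dots,l$ obey these bounds has ${\cal P}$-Lipschitz derivatives up to order
$l-1$. Thus the case $l=2$ implies that $u'_x$ exists and is ${\cal P}$-Lipschitz
in $\alpha$. The identity
$u(t,x,\vt)=\Ex\,u(t+\gamma,X_{t+\gamma},\vt)+\Ex\int_t^{t+\gamma}f\,\dd s$
shows that $u$ is continuous in $t$. Its derivatives, being equicontinuous in
$\alpha$, are then continuous in $t$ too. Expanding
$Y_{s+\gamma}=u(s+\gamma,X_{s+\gamma},\vt)$ around $X_s$ in \eqref{ident}, we get
$Z_s=\ve\sigma(s,X_s)^\top u'_x(s,X_s,\vt)$. Consequently the $L^n$-norms of
$\sup_s|D_1Z_s|$ are at most $C(1+|x|^m)|e_1|$. This controls the remaining term.
The bound for \eqref{diff} with $l=3$ follows, and with it the lemma.
\hfill$\square$

\medskip
We return to the theorem. Let $\vt_0\in\KK$, and let $(g,A)$ be one of the pairs
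\begin{equation}
\label{pairs}
g(\vt)=u(t,X_t,\vt),\ \ A=A_t(\vt_0);\qquad
g(\vt)=\ve^{-1}w(t,X_t,\vt),\ \ A=B_t(\vt_0).
\end{equation}
By Lemma \ref{L2}, $|g|\le\zeta$, the derivative $\dot g$ is Lipschitz with
constant $\zeta$, and $|\dot g(\vt_0)-A|\le\ve\zeta$. For all $\vt\in\RR^d$,
$$
|\Pi\vt-\vt_0|\le|\vt-\vt_0|,\qquad
|\Pi\vt-\vt|\le\frac{|\vt-\vt_0|^2}{{\rm dist}(\KK,\partial\Theta)} .
$$
Hence
\begin{equation}
\label{taylor}
|g(\Pi\vt)-g(\vt_0)-A(\vt-\vt_0)|\le\zeta\big(|\vt-\vt_0|^2+\ve^2\big),
\qquad\vt\in\RR^d .
\end{equation}
On the event of Lemma \ref{L1}, inequality \eqref{La} gives
$$
|\tilde\vt_t-\vt_0-\ve\xi_t(\vt_0)|\le r^2\zeta,\qquad
\int|\vt-\vt_0|^2Q_t(\dd\vt)\le r^2\zeta .
$$
Integrate \eqref{taylor} with respect to $Q_t$, or put $\vt=\tilde\vt_t$ in it. In
both cases the remainder is at most $r^2\zeta$. Outside the event the remainder is
at most $(1+r)\zeta$. There $1<r\zeta$, so the bound $r^2\zeta$ holds again with a
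larger $\zeta$. Theorem \ref{T1} is proved. \hfill$\square$

\medskip
We now drop condition ${\cal D}$. The error may then have no expansion of the
form \eqref{repY}, and its order may depend on $\Phi$ and on $\vt$. We therefore
compare our risk directly with the smallest possible one.

Fix a probability density $p$ on $\RR^d$, supported by the unit ball, such that
$p^{1/n}$ is Lipschitz for every $n\ge1$. An example is
$p(v)=c\exp\{-(1-|v|^2)^{-1}\}$, $|v|<1$. For a ball
$\{|\vt-\vt_c|\le\nu\}\subset\Theta$ with $0<\nu\le1$, put
$p_\nu(\vt)=\nu^{-d}p((\vt-\vt_c)/\nu)$ and define the locally averaged risk
$$
{\cal R}(\bar Y_t)=\int\Ex_\vt|\bar Y_t-Y_t|^2\,p_\nu(\vt)\,\dd\vt .
$$
Define ${\cal R}(\bar Z_t)$ in the same way. The approximation \eqref{est} does
not depend on $p,\vt_c,\nu$, while its competitors may depend on them.

\begin{theorem}
\label{T2}
Let ${\cal A}$, ${\cal B}$, ${\cal C}$ hold, and put $q=r_t/\nu$. For any
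$\kappa\in(0,1]$ and $N\ge1$ there is a constant $C$, independent of $t\in\TT$,
$\ve$, $\vt_c$ and $\nu$, such that
\begin{equation}
\label{oracleY}
{\cal R}(\hat Y_t)\le\big(1+Cq^{2-\kappa}\big)\inf_{\bar Y_t}{\cal R}(\bar Y_t)+Cq^N .
\end{equation}
If $\sigma$ is bounded, then also, for $t<T$ and $w$ chosen as in Lemma \ref{L3},
\begin{equation}
\label{oracleZ}
{\cal R}(\hat Z_t)\le\big(1+Cq^{2-\kappa}\big)\inf_{\bar Z_t}{\cal R}(\bar Z_t)
+\frac{Cq^N}{T-t}.
\end{equation}
The infima are taken over all estimators based on $X^t$.
\end{theorem}

Thus, as $q\to0$, the ratio of our risk to the optimal risk tends to one whenever
the latter is bounded below by some power of $q$.

\medskip\noindent
{\bf Proof.} We prove a more general statement. Let $g(\vt)=g(X^t,\vt)$ be any
measurable vector function such that
\begin{equation}
\label{env}
\sup_{\vt\in\Theta}|g(\vt)|\le G(X^t),\qquad\sup_{\vt\in\Theta}\Ex_\vt G^4\le C .
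\end{equation}
We claim that \eqref{oracleY} holds for the estimator
$\hat g=\int g(\Pi\vt)Q_t(\dd\vt)$ of $g(\vt)$. The risk of $\hat g$ is bounded,
so we may assume that $q$ is small.

Let the true value $\vt_0$ be random with density $p_\nu$, and let $\EE$ be the
expectation under the joint law. Denote by $P_t$ the posterior law, and by $g^B$
and $V$ the posterior mean and total variance of $g$. Then
\begin{equation}
\label{pyth}
\inf_{\bar g}{\cal R}(\bar g)=\EE V,\qquad
{\cal R}(\hat g)=\EE V+\EE|\hat g-g^B|^2 .
\end{equation}
The point is to bound $|\hat g-g^B|$ by a small multiple of $\sqrt V$.

Put $a=q^{-\kappa/14}$. Call $\vt_0$ {\it typical} if
$\nu^dp_\nu(\vt_0)\ge q^{2N}$. The other values have prior probability at most
$Cq^{2N}$. Fix a typical $\vt_0$, take $\zeta$ from Lemma \ref{L1}, and work on the
event $\{\zeta\le a\}$. By Markov's inequality its complement has
$\Pb_{\vt_0}$-probability at most $Cq^{2N}$. Since $r\zeta\le Cqa\le1$, the bounds
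\eqref{La}--\eqref{Lc} hold.

In the variable $v$ the densities of $Q_t$ and $P_t$ are proportional to
$e^{\tilde\Lambda_t}$ and $e^{\Lambda_t}\omega$, where
$$
\omega(v)=\frac{p_\nu(\vt_0+\varphi v)}{p_\nu(\vt_0)}\le Cq^{-2N}
$$
vanishes outside $U$. Let $\BB=\{|v|\le a^2\}$, and choose $n\ge28N/\kappa$, so
that $q^{-2N/n}\le a$. The Lipschitz property of $p^{1/n}$ gives
$|\omega^{1/n}-1|\le Cqa^3$ on $\BB$. In particular $\omega>0$ there, so
$\BB\subset U$. By \eqref{Lb},
\begin{equation}
\label{ratio}
|\Lambda_t+\ln\omega-\tilde\Lambda_t|\le Cqa^7=Cq^{1-\kappa/2}\qquad\mbox{on }\BB .
\end{equation}

Since $J_t\le C\,\Id$, symmetrization $v\to-v$ shows that
$\int_{|v|\le1}e^{\tilde\Lambda_t}\dd v\ge c$. By \eqref{ratio} the same is true
for $e^{\Lambda_t}\omega$. Hence \eqref{Lc} implies
\begin{equation}
\label{tails}
P_t(\BB^c)+Q_t(\BB^c)\le Cq^{-2N}e^{a}\int_{|v|>a^2}e^{-c|v|^2}\dd v\le Cq^N .
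\end{equation}
Let $P',Q'$ be the two laws conditioned on $\BB$, and let $g'=\int g\,\dd P'$. By
\eqref{ratio}, $|\dd Q'/\dd P'-1|\le Cq^{1-\kappa/2}$. The variance of $g$ under
$P'$ is at most $V/P_t(\BB)\le2V$. Therefore
$$
\Big|\int g\,\dd Q'-g'\Big|
=\Big|\int(g-g')\Big(\frac{\dd Q'}{\dd P'}-1\Big)\dd P'\Big|
\le Cq^{1-\kappa/2}\sqrt V .
$$
By \eqref{tails}, removing the conditioning changes each mean by at most $CGq^N$.
We obtain
\begin{equation}
\label{key}
|\hat g-g^B|^2\le Cq^{2-\kappa}V+CG^2q^{2N}.
\end{equation}

Inequality \eqref{key} involves only the observations. We have shown that it fails
with probability at most $Cq^{2N}$ under the joint law. Where it fails we use
$|\hat g-g^B|\le2G$ and the Cauchy--Schwarz inequality. This gives
$\EE|\hat g-g^B|^2\le Cq^{2-\kappa}\EE V+Cq^N$, and the claim follows from
\eqref{pyth}.

Since $u\in{\cal P}$, the function $g(\vt)=u(t,X_t,\vt)$ satisfies \eqref{env},
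which proves \eqref{oracleY}. To get \eqref{oracleZ} we take
$g(\vt)=\sqrt{T-t}\;w(t,X_t,\vt)$ and use the lemma below. For fixed $\ve$ such
estimates are known (Fuhrman and Tessitore \cite{FT}). We need a constant that
does not depend on $\ve$.

\begin{lemma}
\label{L3}
Let ${\cal A}$, ${\cal B}$ hold and let $\sigma$ be bounded. Then $w$ can be chosen
so that $\sqrt{T-t}\;w(t,x,\vt)\in{\cal P}$.
\end{lemma}
{\bf Proof of Lemma \ref{L3}.} Let $\mu(x)=1+|x|^m$, with $m$ as in ${\cal B}$. For
$|\psi|\le\mu$ and $t<s$ put $\psi_{t,s}(x)=\Ex[\psi(X_s)\,|\,X_t=x]$. If $\psi$ is
smooth with compact support and the coefficients are smooth in $x$, the
Bismut--Elworthy--Li formula \cite{EL} states that
$$
\nabla\psi_{t,s}(x)=\frac1{\ve(s-t)}\,
\Ex\Big[\psi(X_s)\int_t^s\big(\sigma^{-1}(l,X_l)\nabla_xX_l\big)^\top\dd W_l\Big].
$$
Hence $|\nabla\psi_{t,s}(x)|\le C\mu(x)\,\ve^{-1}(s-t)^{-1/2}$. The constant depends
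only on $m$, $T$, the Lipschitz and growth constants and the bound on
$\sigma^{-1}$. By mollification of the coefficients, the resulting local Lipschitz
estimate holds under ${\cal A}$. It bounds a weighted total variation distance
between two transition laws, so it extends to Borel $\psi$.

Apply \eqref{ident} to the martingale $\psi_{t,s}(X_t)$, $t<s$, subtracting
$\psi_{t+\gamma,s}(X_t)$ inside the conditional expectation. The martingale part
of $X$ has a coefficient bounded by $C\ve$, which cancels the factor $\ve^{-1}$.
So the integrand in the representation of this martingale is bounded by
$C\mu(X_t)(s-t)^{-1/2}$.

Now consider the Picard iterations
$$
Y^{j+1}_t=\Ex\Big[\Phi(X_T)+\int_t^Tf(s,X_s,Y^j_s,Z^j_s)\,\dd s\,\Big|\,{\cal F}_t\Big],
\qquad Y^0=0,\quad Z^0=0 .
$$
Each $(Y^j_t,Z^j_t)$ is a Borel function of $(t,X_t)$. Suppose that
$|Y_t^j|+|Z_t^j|\le b(t)\mu(X_t)$. By the preceding bound and the stochastic Fubini
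theorem, the next iterate satisfies the same inequality with $b(t)$ replaced by
$$
\frac{C}{\sqrt{T-t}}+C\int_t^T\frac{b(s)}{\sqrt{s-t}}\,\dd s .
$$
Splitting the interval at its midpoint, we find
$$
\int_t^T\frac{e^{-\beta(s-t)}\,\dd s}{\sqrt{(T-s)(s-t)}}\le\frac{C}{\sqrt{\beta(T-t)}} .
$$
So for large $\beta$ and $C_1$ the bound with
$b(t)=C_1e^{\beta(T-t)}(T-t)^{-1/2}$ is preserved by the iteration. It passes to the
limit $\dd t\otimes\dd\Pb$-almost everywhere. We put $w=0$ at the points where
$|w|>b(t)\mu(x)$. This proves the lemma and Theorem \ref{T2}. \hfill$\square$

\medskip
For smooth data the two theorems lead to explicit minimax bounds. Put
$$
\Gamma_t(\vt)=\ve A_t(\vt)\xi_t(\vt),\qquad
s_t(\vt)^2=\Ex|\Gamma_t(\vt)|^2=\ve^2\,{\rm tr}\big(A_t\II_t^{-1}A_t^\top\big)(\vt).
$$

\begin{theorem}
\label{T3}
Let ${\cal A}$--${\cal D}$ hold, and fix a ball $\{|\vt-\vt_c|\le\nu\}\subset\KK$,
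$\nu\le1$.

{\rm(i)} There is $C$ such that for all $t\in\TT$, all $\ve$ and all estimators
$\bar Y_t$
\begin{gather}
{\cal R}(\bar Y_t)\ge\int s_t(\vt)^2p_\nu(\vt)\,\dd\vt-Cr_t^3,\label{low}\\
\sup_{\vt\in\KK}\Big|\Ex_\vt|\hat Y_t-Y_t|^2-s_t(\vt)^2\Big|\le Cr_t^3 .\label{up}
\end{gather}

{\rm(ii)} Let $\ell\ge0$ be a continuous nondecreasing function on $[0,\infty)$ with
a polynomial majorant. Define the excess risk
$$
{\cal E}_t(\bar Y_t,\vt)=\Ex_\vt\,\ell\big(r_t^{-1}|\bar Y_t-Y_t|\big)
-\Ex\,\ell\big(r_t^{-1}|\Gamma_t(\vt)|\big).
$$
If $t_\ve\in\TT$ and $r_{t_\ve}\to0$, then
\begin{gather*}
\liminf_{\ve\to0}\ \inf_{t\ge t_\ve}\ \inf_{\bar Y_t}\ \sup_{|\vt-\vt_c|\le\nu}
{\cal E}_t(\bar Y_t,\vt)\ge0,\\
\lim_{\ve\to0}\ \sup_{t\ge t_\ve}\ \sup_{\vt\in\KK}|{\cal E}_t(\hat Y_t,\vt)|=0 .
\end{gather*}

The same assertions hold for $\ve^{-1}Z_t$, with $B_t$ in place of $A_t$, and for
the plug-in approximation.
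\end{theorem}
{\bf Proof.} Both functions $g$ in \eqref{pairs} satisfy \eqref{env} by Lemma
\ref{L2}. So the argument is the same for $Y$ and $\ve^{-1}Z$, and $\sigma$ need not
be bounded.

(i) We have $s_t\le Cr_t$, and the risk of $\hat Y_t$ is bounded. Hence both
inequalities are trivial for $r_t>1$. For $r_t\le1$, squaring \eqref{repY} gives
\eqref{up}. In particular the optimal risk is at most $Cr_t^2$. Then
\eqref{oracleY} with $\kappa=1$ and $N=3$ shows that it is at least
${\cal R}(\hat Y_t)-Cr_t^3$, which gives \eqref{low}.

(ii) By Theorem \ref{T1}, $r_t^{-1}(\hat Y_t-Y_t)$ differs from $r_t^{-1}\Gamma_t$
by $O(r_t)$ in every $L^n$, and all moments of $r_t^{-1}\Gamma_t$ are bounded. Since
$r_t\le r_{t_\ve}$, the second relation follows.

For the first relation let $\ell_n=\min(\ell,n)$, which is bounded and uniformly
continuous. The $p_\nu$-averaged $\ell$-risk of any estimator is at least $\EE\rho$,
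where
$$
\rho=\inf_y\int\ell_n\big(r_t^{-1}|y-g(\vt)|\big)\,P_t(\dd\vt).
$$
We use the notation of the proof of Theorem \ref{T2} with $\kappa=N=1$, taking
$\zeta$ large enough for \eqref{taylor} to hold as well. Let $\vt_0$ be typical and
$\zeta\le a$. By \eqref{ratio}, \eqref{tails} and \eqref{La}, the total variation
distance between $P_t$ and ${\cal N}(\tilde\vt_t,\ve^2\II_t(\vt_0)^{-1})$ tends to
zero. On $\BB$, by \eqref{taylor}, $g$ differs from an affine function with slope
$A$ by at most $Ca^5r_t^2=o(r_t)$. These estimates are uniform in $t\ge t_\ve$ and
$\vt_0$.

Anderson's lemma (see \cite{IH}) states that
$\Ex\,\ell_n(|y+\Gamma|)\ge\Ex\,\ell_n(|\Gamma|)$ for every centered Gaussian vector
$\Gamma$ and every $y$. Hence
$\rho\ge\Ex\,\ell_n(r_t^{-1}|\Gamma_t(\vt_0)|)-o(1)$ on our event, whose joint
probability tends to one. Integrate with respect to $p_\nu$, let $\ve\to0$, and then
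let $n\to\infty$. The last limit is uniform because the Gaussian vectors
$r_t^{-1}\Gamma_t$ have bounded covariances. A supremum over the ball is not less
than the average, so the theorem is proved. \hfill$\square$

\medskip
For fixed $t$ the rate $r_t$ is a constant multiple of $\ve$. Letting $\nu\to0$, we
recover from (i) the quadratic bounds of \cite{KZ}. Part (ii) gives the
H\'ajek--Le Cam bound and shows that it is attained.

\section{Discussion}

{\it On condition ${\cal C}$.} We assume ${\cal A}$ and verify ${\cal C}$ in three
situations.

(a) Let $\TT=[\delta,T]$. Suppose that $\II_\delta(\vt)$ is nonsingular on $\Theta$
and that different values of $\vt$ give different paths $x(\vt)$ on $[0,\delta]$.
This is the setting of \cite{KZ}. All the norms $|v|_t$ are uniformly equivalent to
$|v|$, so \eqref{C2} and \eqref{C3} hold. For $\vt$ close to $\vt_0$, \eqref{C1}
follows from Taylor's formula. If $\|h(\vt)-h(\vt_0)\|_\delta=0$, then $x(\vt_0)$
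solves on $[0,\delta]$ the limit equation with parameter $\vt$, whence $\vt=\vt_0$.
Compactness gives \eqref{C1} for the remaining pairs.

(b) Let $\TT=(0,T]$. Suppose that the map $\vt\mapsto S(\vt,0,x_0)$ is injective on
$\Theta$ and its derivative has rank $d$. By compactness and the uniform continuity
of $\dot h$ there is $s_0>0$ such that, for $s\le s_0$,
$$
|h(\vt,s,x_s)-h(\vt_0,s,x_s)|\ge c|\vt-\vt_0|,\qquad
|\dot h(\vt_0,s,x_s)v|\ge c|v| .
$$
Hence $|v|_t^2\asymp t|v|^2$, condition ${\cal C}$ holds, and $\lambda_t\asymp t$.
Here $\asymp$ means that the ratio lies between two positive constants.

(c) Case (b) requires $d\le k$. Now let $\TT=(0,T]$, $k=1$, let $d$ be arbitrary, and
$$
S(\vt,x)=\sum_{j=1}^d\vt_j(x-x_0)^{j-1}+\rho(\vt,x),
$$
where $|\rho|+|\dot\rho|+|\ddot\rho|\le C|x-x_0|^d$ near $x_0$ and $\vt_1\ne0$ on
$\Theta$. This is a smooth autonomous model parametrized by the first $d$ Taylor
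coefficients of its drift. The Vasicek model is an example with $d=2$. For small $s$
we have $|\dd x_s/\dd s|\asymp1$. A change of variable and the equivalence of norms
on polynomials of degree less than $d$ give, for small $t$,
$$
\int_0^t\Big(\sum_jv_j(x_s-x_0)^{j-1}\Big)^2\dd s\asymp\sum_jv_j^2\,t^{2j-1}.
$$
The terms containing $\rho$ have squared norm $O(t^{2d+1}|v|^2)$, which is negligible
in comparison. Therefore
$$
|v|_t^2\asymp\|h(\vt_0+v)-h(\vt_0)\|_t^2\asymp\sum_jv_j^2\,t^{2j-1},\qquad
\|\ddot h[v,v']\|_t^2\le Ct^{2d+1}|v|^2|v'|^2 .
$$
By monotonicity in $t$ and boundedness, these relations extend to all $t\le T$. So
${\cal C}$ holds and $\lambda_t\asymp t^{2d-1}$.

\bigskip

{\it The earliest time of approximation.} Assume also ${\cal B}$ and ${\cal D}$. In
cases (b) and (c) we have $\lambda_t\asymp t^b$, with $b=1$ and $b=2d-1$
respectively. Summing the bounds of Theorem \ref{T1} over the dyadic intervals, we
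obtain
$$
\sup_{\vt_0\in\KK}\Ex_{\vt_0}\sup_{t_\ve\le t\le T}
\Big(\frac{|R_t|+|R'_t|}{r_t}\Big)^n\le Cr_{t_\ve}^n .
$$
Thus the expansions and the efficiency hold uniformly on $[t_\ve,T]$ as soon as
\begin{equation}
\label{thr}
t_\ve\,\ve^{-2/b}\longrightarrow\infty .
\end{equation}

This condition cannot be weakened. Suppose that $A_0(\vt_c)\neq0$ in case (b), or
that the last coordinate of $A_0(\vt_c)$ is nonzero in case (c). The estimates of
$|v|_t$ above and the continuity of $A$ then give $s_t(\vt)\ge cr_t$ for small $t$
and for $\vt$ in a small ball around $\vt_c$. {\it If \eqref{thr} fails, no estimator
of $Y_{t_\ve}$ is consistent in mean square uniformly on this ball.}

Indeed, along a subsequence $t_\ve\le t'=M\ve^{2/b}$, where the constant $M$ may be
taken large. Since $r_{t'}\asymp M^{-b/2}$, the right-hand side of \eqref{low} at time
$t'$ is at least $c^2r_{t'}^2-Cr_{t'}^3\ge c_M>0$. An estimator of $Y_{t_\ve}$ is also
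an estimator of $Y_{t'}$, and $\Ex_\vt|Y_{t'}-Y_{t_\ve}|^2\to0$ uniformly in $\vt$ by
\eqref{bw} and Lemma \ref{L2}. Hence its risk does not tend to zero.

\bigskip

{\it Integrated risk.} Under the same assumptions we can measure the error on the
whole of $[0,T]$. In case (b),
$$
\frac{t\,s_t(\vt)^2}{\ve^2}\longrightarrow
\Upsilon(\vt)=A_0(\vt)\big[(\dot h^\top\dot h)(\vt,0,x_0)\big]^{-1}A_0(\vt)^\top
$$
as $t\to0$, uniformly in $\vt$. Also $\int_{\ve^2}^Tr_t^3\,\dd t=O(\ve^2)$, and the
interval $[0,\ve^2]$ contributes $O(\ve^2)$ to the integrated risk of $\hat Y$.
Integrating \eqref{low} and \eqref{up} over $[\ve^2,T]$, we find that every measurable
adapted process $\bar Y$ satisfies
$$
\lim_{\nu\to0}\liminf_{\ve\to0}\sup_{|\vt-\vt_c|\le\nu}
\frac1{\ve^2\ln\ve^{-2}}\;\Ex_\vt\int_0^T|\bar Y_t-Y_t|^2\dd t\ \ge\ \Upsilon(\vt_c),
$$
with equality for $\hat Y$.

In case (c) with $d\ge2$ the minimax integrated risk is of the larger order
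$\ve^{2/(2d-1)}$, and $\hat Y$ attains this order. The upper bound is
$C\int_0^T\min(1,r_t^2)\,\dd t$. The lower bound follows by integrating \eqref{low}
over $[t',2t']$.

\bigskip

{\it Linear case.} Let us show that the averaging in \eqref{est} cannot be omitted
in Theorem \ref{T2}. Take
$$
\dd X_t=\vt\,\dd t+\ve\,\dd W_t,\quad X_0=0,\qquad f=0,\qquad\Phi(x)=(x-K)^+ .
$$
Fix $t\in(0,T)$ and a ball in the interior of $\Theta$ with $p_\nu(K/T)>0$. Here
$\tilde\vt_t=X_t/t$ is the MLE and $Q_t={\cal N}(X_t/t,\ve^2/t)$. Let $\Psi$ be the
standard normal distribution function, and put
$$
a=\sqrt{T-t},\qquad b=\frac{T-t}{\sqrt t},\qquad\eta=\frac{W_t}{\sqrt t},\qquad
y=\frac{\vt T+\ve W_t-K}{\ve}.
$$
Then $Z_t=\ve\Psi(y/a)$. The projection $\Pi$ changes the risks by exponentially small
amounts. Without it both approximations equal $\ve\Psi((y+b\eta)/c)$, with $c=a$ for
$\tilde Z_t$ and $c=\sqrt{a^2+b^2}$ for $\hat Z_t$. Change the variable $\vt$ to $y$.
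By dominated convergence, $\ve^{-3}{\cal R}$ tends to $T^{-1}p_\nu(K/T)$ times
$$
\Ex\int_\RR\Big[\Psi\Big(\frac{y+b\eta}c\Big)-\Psi\Big(\frac ya\Big)\Big]^2\dd y
=\frac{\sqrt{2(a^2+b^2+c^2)}-a-c}{\sqrt\pi}.
$$
To evaluate the integral we used the classical identity
$$
\int(F_1-F_2)^2\dd y=\Ex|\chi_1-\chi_2|-\tfrac12\Ex|\chi_1-\chi_1'|
-\tfrac12\Ex|\chi_2-\chi_2'|,
$$
where the four variables are independent and $\chi_i,\chi'_i$ have distribution
function $F_i$. Together with Theorem \ref{T2} this gives
$$
\inf_{\bar Z_t}{\cal R}(\bar Z_t)\sim{\cal R}(\hat Z_t)\sim
\ve^3\,\frac{p_\nu(K/T)}{T}\sqrt{\frac{T-t}{\pi}}\,\Big(\sqrt{\frac Tt}-1\Big),
$$
while
$$
\lim_{\ve\to0}\frac{{\cal R}(\tilde Z_t)}{{\cal R}(\hat Z_t)}
=\frac{1+\sqrt{T/t}}{1+\sqrt{(T+t)/(2t)}}>1 .
$$
So the optimal risk is of order $\ve^3$, against $\ve^4$ for smooth data, and
substitution of the MLE is inefficient at every $t\in(0,T)$. The ratio approaches
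$\sqrt2$ as $t\to0$. If $\Phi$ is the indicator of $(K,\infty)$, then $Y_t=\Psi(y/a)$,
and the same formulas hold for $Y_t$ with $\ve$ in place of $\ve^3$.

\bigskip

{\it Other estimators and conditions.} In case (a) the proof of Lemma \ref{L1} uses
only two properties of the construction: $|\vt^*_\delta-\vt_0|\le\ve\zeta$ and
$|\hat\II_t-\II_t(\vt_0)|\le\ve\zeta$. Any preliminary estimator with the first
property may be used, and $\hat\II_t$ may be replaced by $\II_t(\vt_\delta^*)$. This
covers the one-step estimator of \cite{KZ}, which starts from a minimum distance
estimator.

Condition ${\cal D}$ enters Theorem \ref{T1} only through the bounds on $g$ that lead
to \eqref{taylor}. If one assumes instead, as in \cite{KZ}, that
$\dot u,\ddot u\in{\cal P}$, then \eqref{repY} holds with $\dot u(t,X_t,\vt_0)$ in
place of $A_t(\vt_0)$ and with the same bound on the remainder. Likewise \eqref{repZ}
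holds with $\sigma^\top\dot u'_x(t,X_t,\vt_0)$ in place of $B_t(\vt_0)$ if
$w=\ve\sigma^\top u'_x$ and $u'_x,\dot u'_x,\ddot u'_x\in{\cal P}$.

\bigskip

{\it On the efficiency criterion.} For nonsmooth data the pointwise risk can vary on
the scale $\ve$ in $\vt$, as it does in the example. This is why Theorem \ref{T2} is
stated for local averages. It implies that for every competitor $\bar Y_t$, every ball
of radius $\nu$ in $\Theta$ contains a point $\vt$ at which
$$
\Ex_\vt|\hat Y_t-Y_t|^2\le(1+Cq^{2-\kappa})\,\Ex_\vt|\bar Y_t-Y_t|^2+Cq^N .
$$
Without ${\cal D}$ we do not claim that \eqref{est} minimizes the unweighted maximum
of the risk over the ball.

\end{document}
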